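# Exact finite sampling of definable semi-infinite equality constraints, and optimality conditions under metric subregularity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study systems of infinitely many equations $h(x,j)=0$, $j\in J$, in $n$ unknowns. The data are definable in an o-minimal structure containing the restricted analytic functions, and they may be nonsmooth in $x$. Suppose that $h$ is continuous, that it is holomorphic in the index on a complex domain independent of $x$, and that $J$ is a set of real indices with compact closure in this domain. We prove that the residual $\sup_{j\in J}|h(x,j)|$ is bounded by a constant multiple of the residual of a finite subsystem. If $J$ has interior points, almost every choice of $n+1$ interior indices gives such a subsystem, and near the solution set almost every choice of $n$ indices does. Both numbers are optimal. Thus a generic square subsystem keeps metric subregularity and every other local error bound, with no loss of exponent. Without holomorphy, we give a necessary and sufficient condition for the same conclusions, for any sampling distribution. We then consider multiobjective problems with locally Lipschitz constraints of the holomorphic type and a compact index set for the inequalities. Metric subregularity and a Mangasarian-Fromovitz direction yield the Abadie inclusion and Karush-Kuhn-Tucker conditions, with one finite set of equality indices for all objectives and all such solutions.

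**Key words:** semi-infinite optimization, equality constraints, metric subregularity, exact discretization, o-minimal structure, weak efficiency

## INTRODUCTION

A semi-infinite program (SIP) has finitely many variables and infinitely many constraints [1]. Infinitely many equalities appear when a model must match a target at all times, frequencies or inputs. Their gradients cannot be linearly independent, so the classical constraint qualifications are unavailable.

Mordukhovich and Nghia [2] treated smooth equalities with a surjective derivative. Kanzi [3] studied nonsmooth SIPs with mixed constraints. Huy, Tinh, Tung and Oanh [4] allowed infinitely many nonsmooth equalities and proposed to replace linear independence by directional metric subregularity of the residual $H=\sup_{j\in J}|h_j|$. Their results also require a concave Hadamard derivative of $H$, Clarke regularity, a closedness condition and the Pshenichnyi-Levin-Valadier (PLV) property. The difficulty is that subregularity concerns $H$, whereas multipliers belong to individual constraints. One would like a finite set $F\subset J$ such that

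$$H\le \kappa H_F,\qquad H_F:=\max_{j\in F}|h_j|. \tag{1}$$

Several theories come close to (1). Calafiore and Campi [5] bounded the proportion of constraints violated by the solution of a sampled convex program. Tian and Royset [6] obtained exact identification of solutions from sufficiently large samples. Sontag [7] proved that $2n+1$ generic experiments suffice to identify $n$ parameters of an analytic system. The finite witness theorem of Amir, Gortler, Avni, Ravina and Dym [8] allows nonsmooth dependence on $x$ and shows that $n+1$ generic indices determine the zero set. Alberti, Poletti, Sanna and Santacesaria [9] studied analytic inverse problems with finitely many random measurements, and [10] proves Lipschitz stability for obstacle scattering. Equality of zero sets does not imply (1): with the Łojasiewicz inequality it gives only $H\le\kappa H_F^{\theta}$, which loses subregularity. Estimates without this loss are known for generic linear combinations of finitely many functions. They come from the reductions of ideals of Northcott and Rees [11] and the bi-Lipschitz projections of Birbrair, Fernandes and Jelonek [12].

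In this paper we prove (1) for samples of the original constraints, with the least possible sample sizes and without differentiability in $x$. For definable data continuous in $x$, Theorem 3.2 determines exactly when a sample of fixed size almost surely satisfies (1). If any size does, then $n+1$ does, and $n$ does for the local estimate. Theorem 3.3 shows that this criterion always holds for continuous definable data that are holomorphic in the index on a fixed domain, when $J$ is relatively compact in it and has interior points. Without interior points, it still gives some finite $F$. Theorem 3.4 deduces the Abadie inclusion and Karush-Kuhn-Tucker (KKT) conditions for locally Lipschitz constraints of this type, without the four additional assumptions of [4].

The proofs use three known ideas. Lemma 3.1 is a variant of the o-minimal compression schemes of Johnson and Laskowski [13]. The passage from compression to probability follows Littlestone and Warmuth (see [14]) and [5]. Lemma 3.2 rests on the classical growth property of finitely valent functions; see Roytwarf and Yomdin [15].

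Section *Preliminaries* collects the tools. Section *Main results* contains the sampling theorems, the optimality conditions and the examples.

## PRELIMINARIES

For $Z\subset\mathbb R^n$ and $x_0\in Z$, we write $T(Z,x_0)$, $T_C(Z,x_0)$ and $N_L(Z,x_0)$ for the contingent cone, the Clarke tangent cone and the limiting normal cone. For a locally Lipschitz function $\varphi$, the symbols $\varphi'(x_0,d)$, $\varphi^0(x_0,d)$, $\partial_C\varphi$ and $\partial\varphi$ denote the one-sided directional derivative, the Clarke derivative, the Clarke subdifferential and the limiting subdifferential [16,17]. The function is regular at $x_0$ if $\varphi'(x_0,\cdot)=\varphi^0(x_0,\cdot)$.

**Definition 2.1.** A function $H\ge0$ with $H(x_0)=0$ is *metrically subregular* at $x_0$ if $\operatorname{dist}(x,H^{-1}(0))\le\kappa H(x)$ for some $\kappa$ and all $x$ near $x_0$.

We fix an o-minimal structure on the real field that contains the restrictions of real analytic functions to compact boxes, for example $\mathbb R_{\mathrm{an},\exp}$ [18,19]. *Definable* refers to this structure. Semialgebraic sets are definable, and first-order constructions preserve definability. Every definable subset of $\mathbb R$ is a finite union of points and intervals. A family $(X_w)$ is definable if $\{(w,x):x\in X_w\}$ is. We identify $\mathbb C^p$ with $\mathbb R^{2p}$.

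**Proposition 2.1** ([18,19]).

(i) For a definable family $(X_w)$ there are finitely many definable families $(X^a_w)$ of connected, possibly empty, sets with $X_w=\bigcup_aX^a_w$. In particular, the number of components of $X_w$ is bounded.

(ii) There is a definable map $\sigma$ with $\sigma(w)\in X_w$ whenever $X_w\ne\emptyset$.

(iii) If $S$ is a relatively closed definable subset of a nonempty definable set $X$, then $\dim(S\setminus\operatorname{int}_XS)<\dim X$.

(iv) Definable sets are Borel and have Lebesgue null boundary. A definable subset of $\mathbb R^n$ with empty interior has dimension less than $n$. A definable set of dimension zero is finite.

(v) A bounded definable function on $(0,1)$ has a limit at $0$. Hence definable locally Lipschitz functions have one-sided directional derivatives.

**Proposition 2.2.** Let $Z$ be closed near $x_0\in Z$, and let all functions below be locally Lipschitz.

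(i) The cone $T_C(Z,x_0)$ is the polar of $N_L(Z,x_0)$. If $x_0$ is a local minimizer of $\varphi$ on $Z$, then $0\in\partial_C\varphi(x_0)+N_L(Z,x_0)$.

(ii) The Clarke subdifferential of a finite maximum lies in the convex hull of those of the active functions.

(iii) Suppose that $h_1,\dots,h_q$ vanish on $Z$ and $\operatorname{dist}(x,Z)\le\kappa\max_l|h_l(x)|$ near $x_0$. Then each $\nu\in N_L(Z,x_0)$ belongs to $\sum_l\gamma_l\partial_Ch_l(x_0)$ for some $\gamma\in\mathbb R^q$.

***Proof.*** Parts (i) and (ii) are in [16,17]. For (iii), put $\varphi=\kappa\sum_l|h_l|$. Let $z\in Z$ be near $x_0$. A Fréchet normal to $Z$ at $z$ of norm at most one is a Fréchet subgradient of $\operatorname{dist}(\cdot,Z)$ at $z$ [17, Example 8.53]. It is then a Fréchet subgradient of $\varphi$, since $\varphi\ge\operatorname{dist}(\cdot,Z)$ with equality at $z$. Passing to limits gives $N_L(Z,x_0)\subset\mathbb R_+\partial\varphi(x_0)$. By the chain rule [17, Theorem 10.49], each element of $\partial\varphi(x_0)$ lies in $\partial(\sum_l\gamma_lh_l)(x_0)\subset\sum_l\gamma_l\partial_Ch_l(x_0)$ for some $\gamma$. □

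**Proposition 2.3.**

(i) (Montel and Schottky [20].) Consider holomorphic functions on a connected open subset of $\mathbb C$ that omit $0$ and $1$. If they are uniformly bounded at one point, they are uniformly bounded on compact subsets.

(ii) ([21].) If $q\ge1$ and a smooth real function satisfies $|\phi^{(q)}|\ge a>0$ on an interval, then $\{|\phi|\le c\}$ has measure at most $C_q(c/a)^{1/q}$ in that interval.

(iii) (Uniformization [22, Theorem 0.1].) A compact subanalytic subset of a real analytic manifold is the image, under a real analytic map, of a compact real analytic manifold of the same dimension as the subset.

## MAIN RESULTS

Let $U\subset\mathbb R^n$ be open and definable. We consider the problem

$$\text{(P)}\qquad \min\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad x\in U,\quad g_i(x)\le0\ \ (i\in I),\quad h_j(x)=0\ \ (j\in J),$$

where $g_i=g(\cdot,i)$, $h_j=h(\cdot,j)$ and $J\neq\emptyset$. Its feasible set is $\Omega$. We put

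$$G=\sup_{i\in I}g_i,\qquad H=\sup_{j\in J}|h_j|,\qquad Z=H^{-1}(0),\qquad I(x_0)=\{i\in I:g_i(x_0)=0\}.$$

We first treat sampling in a general form. Fix definable sets $X\subset\mathbb R^n$ and $\Theta\subset\mathbb R^p$ and definable functions

$$r:X\times\Theta\to[0,\infty),\qquad\rho:X\to(0,\infty),$$

both continuous in $x$. For local statements, also fix a nonempty definable set $A\subset\mathbb R^n$ with $\operatorname{dist}(\cdot,A)>0$ on $X$. Put $X(\eta)=\{x\in X:\operatorname{dist}(x,A)<\eta\}$ and $X(\infty)=X$. The main case is $X=U\setminus Z$ and $r=|h|$, with $\rho$ equal to $\operatorname{dist}(\cdot,Z)$ or comparable to $H$.

**Definition 3.1.** A set $F\subset\Theta$ is *exact* if $\rho\le\kappa\sup_{t\in F}r(\cdot,t)$ on $X$ for some $\kappa$. It is *exact near $A$* if this holds on $X(\eta)$ for some $\kappa$ and $\eta>0$. The same terms apply to tuples.

The first lemma says that a solvable finite system has a solution determined by few of its constraints.

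**Lemma 3.1.** *Let $(X_w)_{w\in W}$ be a definable family of subsets of $\mathbb R^n$ of dimension at most $\ell$. Let $(S_{w,t})_{w\in W,t\in\Theta}$ be a definable family in which $S_{w,t}$ is a relatively closed subset of $X_w$. There are finitely many definable maps $\sigma_1,\dots,\sigma_K:W\times\Theta^\ell\to\mathbb R^n$ with the following property. If $N>\ell$ and*

$$S=S_{w,t_1}\cap\dots\cap S_{w,t_N}\ne\emptyset,$$

*then $\sigma_a(w,t_{k_1},\dots,t_{k_\ell})\in S$ for some $a$ and some $k_1<\dots<k_\ell$.*

***Proof.*** It suffices to obtain distinct $k_1,\dots,k_\ell$, since we may add the maps obtained by permuting arguments. We use induction on $\ell$. By Proposition 2.1(i), we may assume that every $X_w$ is connected. Let $\sigma(w)$ be the definable choice of Proposition 2.1(ii).

If $\ell=0$, a nonempty $X_w$ is a single point, and $\sigma$ suffices.

Let $\ell\ge1$. The sets

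$$X'_{(w,t)}=S_{w,t}\setminus\operatorname{int}_{X_w}S_{w,t}$$

form a definable family of dimension at most $\ell-1$. Apply the induction hypothesis to them and to their closed subsets $X'_{(w,t)}\cap S_{w,t'}$. This gives finitely many maps on $(W\times\Theta)\times\Theta^{\ell-1}$. We claim that these maps and $\sigma$ suffice.

If $S=X_w$, then $\sigma(w)\in S$. Otherwise $S$ is a nonempty proper closed subset of the connected set $X_w$, so some $x\in S$ is not in its relative interior. Since the intersection is finite, $x\in X'_{(w,t_{k_1})}$ for some $k_1$. Thus

$$X'_{(w,t_{k_1})}\cap\bigcap_{k\ne k_1}S_{w,t_k}$$

is a nonempty subset of $S$. The induction hypothesis, applied to the remaining $N-1$ indices, gives a point of the required form in this subset. □

Let $\mu$ be a Borel probability measure on $\Theta$. For $c>0$ and $0<\eta\le\infty$, define

$$\delta(c,\eta)=\sup_{x\in X(\eta)}\mu\{t:r(x,t)\le c\rho(x)\},$$

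$$E_N(c,\eta)=\Big\{(t_1,\dots,t_N):\ \max_kr(x,t_k)\le c\rho(x)\text{ for some }x\in X(\eta)\Big\}.$$

An empty supremum is zero here. Put $\delta(c,0)=\inf_{\eta>0}\delta(c,\eta)$ and $E_N(c,0)=\bigcap_{\eta>0}E_N(c,\eta)$. The sets $E_N$ are definable, hence Borel.

**Theorem 3.1.** *There is a constant $K$, independent of $\mu$, $c$ and $N$, such that*

$$\delta(c,\infty)^N\le\mu^N(E_N(c,\infty))\le K\binom Nn\delta(c,\infty)^{N-n}\qquad(N\ge n+1),\tag{2}$$

$$\delta(c,0)^N\le\mu^N(E_N(c,0))\le K\binom N{n-1}\delta(c,0)^{N-n+1}\qquad(N\ge n).\tag{3}$$

***Proof.* Step 1.** For each $x\in X(\eta)$, the set $E_N(c,\eta)$ contains $\{t:r(x,t)\le c\rho(x)\}^N$. Hence $\mu^N(E_N(c,\eta))\ge\delta(c,\eta)^N$. Taking $\eta=\infty$, and then letting $\eta\downarrow0$, gives the two lower bounds.

**Step 2.** Apply Lemma 3.1 with $w=c$, $X_w=X$, $\ell=n$ and

$$S_{c,t}=\{x\in X:r(x,t)\le c\rho(x)\}.$$

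Fix $a$ and $k_1<\dots<k_n$, and condition on $t_{k_1},\dots,t_{k_n}$. The point $\sigma_a(c,t_{k_1},\dots,t_{k_n})$ is then fixed. For each of the other $N-n$ indices $k$, it belongs to $S_{c,t_k}$ with probability at most $\delta(c,\infty)$, and these events are independent. Summing over $a$ and $k_1,\dots,k_n$ proves (2).

**Step 3.** For $s>0$, let $X_s=\{x\in X:\operatorname{dist}(x,A)=s\}$. This set has empty interior, because the distance decreases when $x$ moves toward a nearest point of $\operatorname{cl}A$. Hence $\dim X_s\le n-1$.

Let $E^s$ be defined as $E_N(c,\infty)$, with $X_s$ in place of $X$. Step 2, with $w=(c,s)$ and $\ell=n-1$, gives

$$\mu^N(E^s)\le K\binom N{n-1}\delta(c,2s)^{N-n+1},$$

where $K$ is independent of $s$.

Let $\mathbf t\in E_N(c,0)$. The definable set $\{s>0:\mathbf t\in E^s\}$ accumulates at zero, so it contains an interval $(0,s_0)$. Therefore $E_N(c,0)\subset\liminf_{k\to\infty}E^{1/k}$. Fatou's lemma proves (3). □

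**Theorem 3.2.** *Under the standing assumptions on $r$ and $\rho$, the following hold.*

*(a) For any Borel probability measure $\mu$ on $\Theta$, the following are equivalent:*

- *(i) $\mu^{n+1}$-almost every $(n+1)$-tuple is exact;*
- *(ii) for some $N$, $\mu^N$-almost every $N$-tuple is exact;*
- *(iii) $\delta(c,\infty)\to0$ as $c\downarrow0$.*

*If $\Theta$ is bounded and open and $\mu$ is normalized Lebesgue measure, they are also equivalent to:*

- *(iv) every open ball contained in $\Theta$ is exact.*

*(b) The same equivalences hold with "exact near $A$", $n$ and $\delta(c,0)$ in place of "exact", $n+1$ and $\delta(c,\infty)$.*

*(c) Suppose that $r\le L\rho$ for a constant $L>0$. A finite exact set exists if and only if $\rho\le\kappa\int r(\cdot,t)\,d\mu(t)$ on $X$ for some $\kappa>0$ and some Borel probability measure $\mu$.*

***Proof.* Step 1.** As $c\downarrow0$, the sets $E_N(c,\infty)$ decrease to the set of tuples that are not exact. Likewise, the sets $E_N(c,0)$ decrease to the set of tuples that are not exact near $A$. The upper bounds in Theorem 3.1 give (iii)⇒(i). The lower bounds, whose proof is valid for every $N\ge1$, give (ii)⇒(iii). The implication (i)⇒(ii) is trivial. For (i)⇒(iv), choose a good tuple inside the given ball.

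**Step 2.** We prove (iv)⇒(iii). Let $\Lambda^0=\{t\in\Theta:r(x,t)\le c\rho(x)\}$. For $\varepsilon>0$ and the coordinate vectors $e_1,\dots,e_p$, put

$$\Lambda^l=\{t:t+[-\varepsilon,\varepsilon]e_l\subset\Lambda^{l-1}\},\qquad l=1,\dots,p.$$

These sets are definable in $(x,c,\varepsilon)$. Each line parallel to $e_l$ meets $\Lambda^{l-1}$ in a bounded number of intervals, and each interval loses length at most $2\varepsilon$ in passing to $\Lambda^l$. Since $\Theta$ is bounded, Fubini's theorem gives $\mu(\Lambda^p)\ge\mu(\Lambda^0)-C\varepsilon$, with $C$ independent of $x$, $c$ and $\varepsilon$. So if $\mu(\Lambda^0)\ge\beta>0$, then $\Lambda^0$ contains a cube whose side depends only on $\beta$.

Suppose that (iii) fails. There are $\beta>0$ and points $x_k$ with

$$\mu\{t:r(x_k,t)\le\rho(x_k)/k\}\ge\beta.$$

In the local case we can also require $\operatorname{dist}(x_k,A)\to0$. Along a subsequence, the corresponding cubes contain a common open ball. This ball violates (iv).

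**Step 3.** For (c), the uniform measure on a finite exact set has the required property. Conversely, suppose that $\mu$ has it, and let $c=1/(2\kappa)$. Then

$$2c\rho(x)\le\int r(x,t)\,d\mu(t)\le c\rho(x)+L\rho(x)\,\mu\{t:r(x,t)>c\rho(x)\}.$$

Hence $\delta(c,\infty)<1$. The right-hand side of (2) tends to zero as $N\to\infty$, so a finite exact set exists. □

**Remark 3.1.** Let $h$ be definable and continuous in $x$, and let $J$ be bounded, open and definable. Take $\rho=\operatorname{dist}(\cdot,Z)$ and $A=\{x_0\}$ with $x_0\in Z$. Theorem 3.2(b) then says that almost every $n$ of the constraints give a linear error bound for $Z$ near $x_0$ if and only if every ball of indices gives one. No smoothness in either variable is needed.

Part (c) also applies to inequalities, with $r=\max\{g,0\}$. That part, which does not bound the sample size by $n+1$, can also be derived from the $\varepsilon$-net theorem [23].

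The next example shows that subregularity of $H$ alone gives neither an exact finite subsystem nor multipliers.

**Example 3.1.** Let $U=(-1,1)$, $J=(0,1)$ and

$$h(x,j)=\frac{x^2j}{x^2+j^2}.$$

The functions $h_j$ are semialgebraic, smooth and $1$-Lipschitz. We have $Z=\{0\}$ and $H(x)=|x|/2$, so $H$ is metrically subregular at $0$. However, $|h_j(x)|\le x^2/j$. Thus no finite subsystem is subregular, and $f(x)=x$ has no KKT multipliers at $0$.

Each $h(x,\cdot)$ extends to a real analytic function on $\mathbb R$, but its complex poles approach the closure of $J$ as $x\to0$.

We now show that a common complex domain excludes this behavior.

**Definition 3.2.** A function $h:U\times J\to\mathbb R$, with $J\subset\mathbb R^p$ bounded, is *index-holomorphic* if it extends to a continuous definable function $h:U\times D\to\mathbb C$ such that:

- $D\subset\mathbb C^p$ is connected and open, and contains $\operatorname{cl}J$;
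- each $h(x,\cdot)$ is holomorphic on $D$ and real on $D\cap\mathbb R^p$.

The set $J$ need not be definable. A typical case is $h(x,j)=\Psi(\varphi(x),j)$. Here $\Psi$ is real analytic near a product $Q\times Q'$ of compact boxes, $J\subset Q'$, and $\varphi:U\to Q$ is any continuous definable map. The map $\varphi$ may involve maxima, absolute values and norms.

**Lemma 3.2.** *Let $(u_x)$ be a definable family of holomorphic functions on a connected open set $D\subset\mathbb C^p$. Let $V\subset D\cap\mathbb R^p$ be nonempty and open in $\mathbb R^p$. For every compact $Q\subset D$ there is $C$ such that $\max_Q|u_x|\le C\sup_V|u_x|$ for all $x$.*

***Proof.* Step 1.** Fix $q\in\mathbb N$ and $0<a<b<1$. Consider holomorphic functions $v$ on the unit disc $\mathbb D$ that are constant or take each value at no more than $q$ points. We claim that

$$\max_{|z|\le b}|v|\le C(q,a,b)\max_{|z|\le a}|v|.\tag{4}$$

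Otherwise there are nonconstant functions $v_k$ of this kind with $\max_{|z|\le a}|v_k|=1$ and $\max_{|z|\le b}|v_k|\to\infty$. Along a subsequence, the at most $2q$ points where $v_k\in\{0,1\}$ converge to points of a finite set $E\subset\operatorname{cl}\mathbb D$.

Choose a circle $|z|=b'$ that misses $E$, with $b<b'<1$. Choose a connected open set, relatively compact in $\mathbb D\setminus E$, that contains this circle and a point of $\{|z|<a\}$. For large $k$, the function $v_k$ omits $0$ and $1$ on this set. By Proposition 2.3(i), the $v_k$ are uniformly bounded on the circle. The maximum principle gives a contradiction.

**Step 2.** Fix a closed complex ball $B\subset D$. Let $D_0$ be the set of points of $D$ near which $|u_x|\le C\max_B|u_x|$ holds for all $x$, with some constant $C$. This set is open and nonempty.

By Proposition 2.1(i), there is one $q$ such that every function $z\mapsto u_x(t+ze)$ with $t+\mathbb De\subset D$ is of the kind considered in Step 1. Let $t\in D_0$, and suppose that the open ball of radius $R$ about $t$ lies in $D$. Applying (4) for all $\|e\|=R$ shows that this ball lies in $D_0$. Thus $D_0$ is closed in $D$, and so $D_0=D$.

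**Step 3.** By Step 2, the functions $u_x/\max_B|u_x|$ with $u_x\not\equiv0$ are locally uniformly bounded, so they form a normal family. Their suprema on $V$ are bounded away from zero. Otherwise a locally uniform limit would vanish on $V$, hence on $D$, although its maximum modulus on $B$ is one. Together with Step 2, this proves the lemma. □

**Lemma 3.3.** *Let $(u_x)$ be a definable family of holomorphic functions on an open set $D\subset\mathbb C^p$, real on $\Theta=D\cap\mathbb R^p$. Let $J$ be any set with compact closure in $\Theta$. Then*

$$\Big\{\lambda u_x|_J:\ \lambda\in\mathbb R,\ \sup_J|\lambda u_x|\le1\Big\}$$

*is totally bounded in the supremum norm.*

***Proof.*** We may enlarge the family so that it contains all real multiples of its members. We prove the following statement by induction on $\dim M$.

> If $M$ is a compact real analytic manifold, $\pi:M\to\Theta$ is real analytic and $J'\subset M$, then the functions $u_x\circ\pi$ bounded by one on $J'$ form a totally bounded family on $J'$.

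The lemma follows by uniformizing a finite union of closed cubes that contains $J$ and lies in $\Theta$, and taking $J'=\pi^{-1}(J)$.

The statement is clear if $\dim M=0$ or $J'=\emptyset$. The finitely many components can be treated separately, so let $M$ be connected.

Near each point of $M$, choose a chart in which $\pi$ extends holomorphically, with values in $D$, to a neighborhood of a closed complex ball. On this ball the extension is definable, because restricted analytic functions are. By Lemma 3.2, the functions $u_x\circ\pi$ bounded by one on $M$ have extensions that are locally uniformly bounded in the open ball.

Let $\mathcal K$ be the closure in $C(M)$ of the functions $u_x\circ\pi$ of norm one. Montel's theorem and a finite cover by such charts show that $\mathcal K$ is compact and consists of real analytic functions.

Suppose that no member of $\mathcal K$ vanishes identically on $J'$. Then $\sup_{J'}|v|\ge a$ on $\mathcal K$ for some $a>0$. The functions in question therefore lie in the compact set $\{0\}\cup[0,1/a]\mathcal K$.

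Otherwise $J'\subset v^{-1}(0)$ for some $v\in\mathcal K$. Since $v$ is analytic and nonzero and $M$ is connected, this zero set has dimension less than $\dim M$. Let $\pi':M'\to M$ uniformize it. The induction hypothesis for $\pi\circ\pi'$ and $(\pi')^{-1}(J')$ completes the proof. □

**Theorem 3.3.** *Let $h$ be index-holomorphic.*

*(a) There is a finite set $F\subset J$ such that $H\le2H_F$ on $U$.*

*Suppose in addition that $\operatorname{int}J\ne\emptyset$.*

*(b) For every tuple $F$ in an open subset of $(\operatorname{int}J)^{n+1}$ of full measure, there is $\kappa$ such that*

$$H_F(x)\le H(x)\le\kappa H_F(x)\qquad\text{for all }x\in U.$$

*(c) If $Z\ne\emptyset$, then for every tuple $F$ in an open subset of $(\operatorname{int}J)^n$ of full measure, there are $\kappa$ and $\eta>0$ such that the same inequalities hold for all $x\in U$ with $\operatorname{dist}(x,Z)<\eta$.*

*(d) There are $K,C,\theta>0$ with the following property. Let $N>n$ and $\kappa\ge1$, and let $F$ consist of $N$ independent uniform points of $\operatorname{int}J$. Then $H\le\kappa H_F$ on $U$ with probability at least*

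$$1-K\binom Nn\big(C\kappa^{-\theta}\big)^{N-n}.$$

***Proof.* Step 1.** By Lemma 3.3, the functions $h(x,\cdot)/H(x)$, $x\notin Z$, contain a finite $1/4$-net $v_1,\dots,v_q$ for the supremum norm on $J$. Choose $j_l\in J$ with $|v_l(j_l)|\ge3/4$. Then $F=\{j_1,\dots,j_q\}$ satisfies (a).

**Step 2.** Fix a closed real ball $B\subset\operatorname{int}J$ and put $\rho(x)=\max_B|h(x,\cdot)|$. This function is continuous and definable. By Lemma 3.2,

$$\rho\le H\le C_0\rho\tag{5}$$

for some $C_0$. In particular, $Z=\rho^{-1}(0)$ is definable. We use Theorems 3.1 and 3.2 with $X=U\setminus Z$, $\Theta=D\cap\mathbb R^p$, $r=|h|$, and the uniform measure $\mu$ on $\operatorname{int}J$. For (c) we take $A=Z$.

Let $\mathcal U$ be the closure of $\{h(x,\cdot)/\rho(x):x\in X\}$ under locally uniform convergence on $D$. By Lemma 3.2 and Montel's theorem, it is compact. It does not contain zero.

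Let $u\in\mathcal U$ and $t\in\operatorname{cl}J$. Since $D$ is connected, the Taylor series of $u$ at $t$ is nonzero. Hence $\partial_e^qu(t)\ne0$ for some real unit vector $e$ and some $q\ge0$. So there are $a>0$ and a real ball about $t$ on which $|\partial_e^q\tilde u|\ge a$ for every $\tilde u\in\mathcal U$ near $u$.

For $0<c\le1$, the set $\{|\tilde u|\le c\}$ then has measure $O(c^{1/\max\{q,1\}})$ in this ball, uniformly in $\tilde u$. For $q\ge1$ this follows from Proposition 2.3(ii) and Fubini's theorem. For $q=0$ the set is empty when $c<a$. A finite cover of $\mathcal U\times\operatorname{cl}J$ now gives $C_1\ge1$ and $\theta>0$ with

$$\delta(c,0)\le\delta(c,\infty)\le C_1c^\theta\qquad\text{for all }c>0.\tag{6}$$

**Step 3.** Part (d) follows from (2), (5) and (6) with $c=C_0/\kappa$. Theorem 3.2, (5) and (6) give the estimates in (b) and (c) for almost every tuple.

In each case, the exceptional tuples in $\Theta^N$ form a definable set $E$, where $N=n+1$ or $N=n$. Its intersection with $(\operatorname{int}J)^N$ is null, so its interior misses that open set. Its boundary is null by Proposition 2.1(iv). Hence $(\operatorname{int}J)^N\setminus\operatorname{cl}E$ is the required open set of full measure. □

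**Remark 3.2.** Theorem 3.3 assumes no constraint qualification, and $U$ may be unbounded. In (c), the square system has the solution set $Z$ near every point of $Z$. It is metrically subregular, directionally subregular, or Hölder subregular of a given order at such a point exactly when the full system is.

Part (b) can also be applied to $h(x,j)-h(x',j)$ on $U\times U$. It shows that almost every set $F$ of $2n+1$ interior indices satisfies

$$\sup_{j\in J}|h(x,j)-h(x',j)|\le\kappa\max_{j\in F}|h(x,j)-h(x',j)|\qquad(x,x'\in U).$$

For index-holomorphic data, the number of measurements that gives identifiability in [7,8] therefore also preserves every stability estimate, up to a constant factor in the data.

The next two examples show that the numbers $n$ and $n+1$ are optimal and that definability cannot be dropped.

**Example 3.2.** Let $U=\mathbb R^n$, $J=[1,2]$ and $p_x(j)=\sum_{l=1}^nx_lj^{l-1}$.

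For $h(x,j)=p_x(j)$ we have $Z=\{0\}$, while any $n-1$ constraints vanish on a line through zero. Thus $n$ cannot be lowered in (c).

For $h(x,j)=\|x\|(j^n+p_x(j))$ we again have $Z=\{0\}$. Given any $j_1,\dots,j_n\in J$, choose $x$ with $j^n+p_x(j)=\prod_l(j-j_l)$. Then $x\ne0$ and $H_F(x)=0<H(x)$. Thus $n+1$ cannot be lowered in (b), even by a careful choice of indices.

**Example 3.3.** Fix $N\ge1$ and let $J=[1,2]$. Let $\mathcal S$ be the unit sphere, for the supremum norm on $J$, of the polynomials of degree at most $N$. Choose a Lipschitz curve $s\mapsto u_s$ in $\mathcal S$, $s\in\mathbb R$, such that $\{u_s:s\ge s_0\}$ is dense for every $s_0$. On $U=\mathbb R$, put

$$h(x,j)=x\,u_{-\log|x|}(j),\qquad h(0,j)=0.$$

This function is Lipschitz in $x$ and polynomial in $j$, and $H(x)=|x|$. For any set $F$ of $N$ indices, some member of $\mathcal S$ vanishes on $F$. Hence $\liminf_{x\to0}H_F(x)/H(x)=0$. Without definability, no sample size depending only on $n$ suffices.

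We return to problem (P).

**Definition 3.3.** Let $x_0\in\Omega$.

(i) The point $x_0$ is *locally weakly efficient* if no feasible $x$ near $x_0$ satisfies $f_k(x)<f_k(x_0)$ for all $k$.

(ii) The *Mangasarian-Fromovitz constraint qualification* (MFCQ) holds at $x_0$ if $H$ is metrically subregular at $x_0$ and some $\bar d\in T_C(Z,x_0)$ satisfies $g_i^0(x_0,\bar d)<0$ for all $i\in I(x_0)$.

If no inequality is active, MFCQ is just metric subregularity. The next lemma shows that the PLV property need not be assumed.

**Lemma 3.4.** *Let $g$ be index-holomorphic, let $I$ be nonempty and compact, and let each $g_i$ be locally Lipschitz. Then $G$ is locally Lipschitz. If $G(x_0)=0$, then*

$$\partial_CG(x_0)\subset\operatorname{conv}\bigcup_{i\in I(x_0)}\partial_Cg_i(x_0).\tag{7}$$

***Proof.*** Apply Theorem 3.3(a) to $g(x,i)-g(x',i)$. It shows that the $g_i$ have a common Lipschitz constant near any given point $x_0$. Hence $G$ is locally Lipschitz.

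By Lemma 3.3, the quotients $(g(x,\cdot)-g(x',\cdot))/\|x-x'\|$, for $x\ne x'$ near $x_0$, form a totally bounded subset of $C(I)$. They are therefore equicontinuous. So near $x_0$ the function $g_i-g_{i'}$ has Lipschitz constant at most $\omega(\|i-i'\|)$, where $\omega(s)\to0$ as $s\downarrow0$. It follows that $i\mapsto\partial_Cg_i(x_0)$ is Hausdorff continuous. Thus the right-hand side of (7) is compact and convex.

Fix $d$, and take $x_k\to x_0$ and $\tau_k\downarrow0$ realizing $G^0(x_0,d)$. Let $i_k$ attain the maximum defining $G(x_k+\tau_kd)$. Along a subsequence, $i_k\to i\in I(x_0)$. Then

$$\frac{G(x_k+\tau_kd)-G(x_k)}{\tau_k}\le\frac{g_i(x_k+\tau_kd)-g_i(x_k)}{\tau_k}+\omega(\|i_k-i\|)\|d\|.$$

Hence $G^0(x_0,d)\le g_i^0(x_0,d)$. Comparing support functions proves (7). □

**Theorem 3.4.** *Let $g$ and $h$ be index-holomorphic, let $I$ be compact, and let each $g_i$ and $h_j$ be locally Lipschitz. Fix a finite set $F$ given by Theorem 3.3(a) or, if $\operatorname{int}J\ne\emptyset$, a set of $n$ indices given by Theorem 3.3(c). The following hold at every $x_0\in\Omega$ that satisfies MFCQ.*

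*(i) The Abadie inclusion*

$$\{d:\ g_i^0(x_0,d)\le0\ \ (i\in I(x_0)),\quad h_j'(x_0,d)=0\ \ (j\in F)\}\subset T(\Omega,x_0)$$

*holds. It is an equality if the active $g_i$ are regular at $x_0$.*

*(ii) Let $f_1,\dots,f_m$ be any locally Lipschitz functions for which $x_0$ is locally weakly efficient. Then there are $\alpha\in\mathbb R^m_+\setminus\{0\}$, finitely many nonzero $\beta_i\ge0$, and $\gamma_j\in\mathbb R$ such that*

$$0\in\sum_{k=1}^m\alpha_k\partial_Cf_k(x_0)+\sum_{i\in I(x_0)}\beta_i\partial_Cg_i(x_0)+\sum_{j\in F}\gamma_j\partial_Ch_j(x_0).$$

***Proof.* Step 1.** Metric subregularity and Theorem 3.3 give

$$\operatorname{dist}(x,Z)\le\kappa H_F(x)\qquad\text{near }x_0.\tag{8}$$

If $I(x_0)=\emptyset$, all inequalities hold near $x_0$, and $G$ is omitted below. Otherwise $G(x_0)=0$. Then (7) and the compactness of $\partial_CG(x_0)$ give $G^0(x_0,\bar d)<0$.

**Step 2.** The derivatives $h_j'(x_0,d)$ exist by Proposition 2.1(v). Let $d$ belong to the left-hand side of (i). By (8), there are points $z_\tau=x_0+\tau d+o(\tau)$ of $Z$, as $\tau\downarrow0$.

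Fix $\varepsilon>0$. Since $\bar d\in T_C(Z,x_0)$, there are points $z'_\tau=z_\tau+\tau\varepsilon\bar d+o(\tau)$ of $Z$. By (7), $G^0(x_0,d)\le0$. Therefore

$$G(z'_\tau)\le\tau\varepsilon G^0(x_0,\bar d)+o(\tau)<0$$

for small $\tau$, and $d+\varepsilon\bar d\in T(\Omega,x_0)$. Letting $\varepsilon\downarrow0$ proves the inclusion.

Conversely, every $d\in T(\Omega,x_0)$ satisfies $h_j'(x_0,d)=0$ for all $j$ and $g_i'(x_0,d)\le0$ for all active $i$. This gives equality in the regular case.

**Step 3.** By local weak efficiency, $x_0$ is a local minimizer on $Z$ of

$$\max\{f_1-f_1(x_0),\dots,f_m-f_m(x_0),G\}.$$

By Proposition 2.2(i) and (ii),

$$0=\sum_k\alpha_k\xi_k+\beta\zeta+\nu,$$

where $\xi_k\in\partial_Cf_k(x_0)$, $\zeta\in\partial_CG(x_0)$, $\nu\in N_L(Z,x_0)$, and the numbers $\alpha_k,\beta\ge0$ have sum one.

If $\alpha=0$, then $0=\langle\zeta,\bar d\rangle+\langle\nu,\bar d\rangle<0$, which is impossible. Finally, expand $\zeta$ by (7), and expand $\nu$ by (8) and Proposition 2.2(iii). □

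**Remark 3.3.** The set $F$ is chosen before the objectives and the solution. The objectives need not be definable or regular, and each equality has a single real multiplier. Part (ii) uses no closedness condition and no concavity of the derivative of $H$.

Holomorphy enters the proof only through Lemma 3.4 and (8). The conclusions therefore also hold for any inequality system with the PLV property at $x_0$, together with definable locally Lipschitz equalities for which Theorem 3.2 supplies (8).

**Example 3.4.** Let $U=(-1,1)^4$, $I=J=[0,1]$, and

$$h(x,j)=e^{j|x_1|}-e^{jx_2}+j^2x_3,\qquad g(x,i)=x_4+i|x_1|-i^2.$$

Both functions are index-holomorphic and nonsmooth in $x$. The first two derivatives of $h(x,\cdot)$ at $j=0$ are $|x_1|-x_2$ and $x_1^2-x_2^2+2x_3$. By Lemma 3.2 and Cauchy's estimates, both are bounded in modulus by a constant multiple of $H(x)$. Hence

$$\big||x_1|-x_2\big|+|x_3|\le CH(x).$$

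It follows that $Z=\{x\in U:x_2=|x_1|,\ x_3=0\}$ and that $H$ is metrically subregular at every point of $Z$. The direction $\bar d=(0,0,0,-1)$ gives MFCQ at every feasible point. By Theorem 3.4, almost every four equality indices yield KKT conditions at all locally weakly efficient points, for all locally Lipschitz objectives.

The Mangasarian-Fromovitz qualification of [4] fails at the origin. There, concavity of the set-valued derivative of $H$ would force $H'(0,d)+H'(0,-d)=0$ for every $d$. This is false for $d=(0,0,1,0)$.

## LIST OF ABBREVIATIONS

KKT: Karush-Kuhn-Tucker

MFCQ: Mangasarian-Fromovitz constraint qualification

PLV: Pshenichnyi-Levin-Valadier

SIP: semi-infinite program
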